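# SHARP LIMITS ON CLIFFS AND MULTIPLE DESCENT IN ANISOTROPIC RANDOM FEATURE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anisotropic data can give random feature regression highly structured learning curves: a series of peaks as samples are added, and steep cliffs as features are added. The dramatic examples use almost linear activation functions, which leaves open what structured data can do to a given nonlinear model. We determine the worst case over all covariances and linear targets for the limiting test error of Mel & Pennington (2022). It depends on one number $r$, the variance of the activation divided by the variance of its nonlinear part. The optimally regularized error falls no faster than the inverse width raised to the power $\Lambda=(1+\sqrt r)/2$, and we find the largest possible gain from any finite increase in width. The same $\Lambda$ bounds the product of all peak-to-valley ratios of the sample-wise curve at infinite width, with an explicit correction at finite width. These bounds are sharp. The two constants agree because, for each covariance, a single curve governs both peaks and cliffs. Isotropic data turn out to be the worst case for peaks: additional scales can split the isotropic peak, but they strictly lower the total. For ReLU features, doubling the width divides the tuned error by less than $2.75$, and all peaks of a wide model together amount to a factor less than $1.47$.

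## 1 INTRODUCTION

Decisions about how much data to collect and how large a model to train rest on extrapolating learning curves. Extrapolation fails when a curve rises unexpectedly or drops abruptly, so it is useful to know how large such events can be.

Random feature regression is a tractable model in which both occur. Mel & Pennington (2022) computed its asymptotic test error for arbitrary input covariance and arbitrary alignment of a linear target. They found that widely separated scales in the covariance produce sample-wise multiple descent, as well as parameter-wise cliffs that survive optimal regularization.

Their examples also use an extreme activation. Its nonlinearity is measured by a constant $\omega$, and their cliffs are plotted at $\omega=10^{-16}$, whereas ReLU has $\omega\approx0.36$. Raising $\omega$ erases the peaks in their three-scale example, but this does not show what another covariance could do. Here we fix the activation and ask: *how deep a cliff, and how much multiple descent, can any covariance and target produce?*

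### 1.1 CONTRIBUTIONS

In this paper we:

1. Prove that, for each covariance and target, no optimally regularized parameter-wise curve is steeper than the steepest part of the approximation error curve (Section 3.2);
2. Bound the depth of cliffs by the area under a sample-wise noise curve of the same covariance, and obtain the exact worst case for every activation and ratio of widths (Section 3.3);
3. Define the total ascent of a learning curve, prove that its worst case occurs exactly for single-scale covariances, and give sharp bounds at finite width and positive ridge (Definition 2.2, Section 3.4);
4. Determine how nearly linear an activation must be to allow a given number of peaks of a given prominence (Section 3.4).

### 1.2 RELATED WORK

Multiple descent from structured covariates was exhibited by Nakkiran et al. (2021), Chen et al. (2021) and Mel & Ganguli (2021). Moisescu-Pareja & Dohmatob (2026) obtain further peaks from mixtures of sources, which lie outside our model. For isotropic inputs, d'Ascoli et al. (2020) explained that nonlinearity regularizes the peak near the input dimension. The peak of a single scale is well understood (Canatar et al., 2021; Atanasov et al., 2024), and we claim no novelty for its height.

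The closest results on peaks are those of Zhou et al. (2024), who bound the overfitting coefficient at each sample size through effective ranks, and Rizzi et al. (2026), who find that variance peaks are damped along a family of power-law covariances. Our bound controls all peaks together and identifies the maximizers among all covariances.

Concerning width, Simon et al. (2024) proved that the optimally regularized error is nonincreasing, and Ruben et al. (2025) extended this to ensembles. Our cliff bounds are sharp inequalities in the opposite direction. We borrow from Simon et al. the idea of comparing models through their effective ridge. For power-law spectra, decay exponents are known (Defilippis et al., 2024); we make no assumption on the shape of the spectrum. Our use of the Harris inequality follows Tripuraneni et al. (2021) and Mel & Pennington (2022).

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP AND NOTATION

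There are $m$ inputs $\mathbf x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{n_0}$, with labels $\beta^\top\mathbf x_i/\sqrt{n_0}$ plus noise of variance $\sigma_\varepsilon^2$. The $n_1$ features are $F=\sigma(WX/\sqrt{n_0})$ with $W$ standard Gaussian, and the regularized kernel matrix is $F^\top F/n_1+\gamma I$. The dimensions diverge with
$$n:=m/n_0=1/\phi,\qquad p:=n_1/n_0=1/\psi$$
fixed. We call $n$ the sample size and $p$ the width.

The task is described by its limiting joint spectral distribution (LJSD) $\mu$. This is the law of a pair $(\lambda,q)$, where $\lambda$ is an eigenvalue of $\Sigma$ and $q$ is the mean squared component of $\beta$ along its eigenvector. The marginal of $\lambda$ is $\mu_{\rm data}$, with mean $s$. The LJSD is *aligned* if $\mathbb E[q|\lambda]$ is nondecreasing. For $g\sim\mathcal N(0,s)$, put
$$\eta=\mathbb V[\sigma(g)],\quad \rho=(\mathbb E[g\sigma(g)]/s)^2,\quad \zeta=s\rho,\quad \omega=s(\eta/\zeta-1).$$
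Theorem 3.1 of Mel & Pennington (2022) gives the limiting test error as
$$E=-\tau_1^{-2}\,\partial_\gamma\big[\tau_1(\sigma_\varepsilon^2+\mathcal I^\beta_{1,1})\big]-\sigma_\varepsilon^2, \tag{1}$$
where $\mathcal I_{1,1}=\phi\,\mathbb E_\mu\frac{\lambda}{\phi+x\lambda}$, $\mathcal I^\beta_{1,1}=\phi\,\mathbb E_\mu\frac{q\lambda}{\phi+x\lambda}$, and $x>0$ solves
$$x=\frac{1-\gamma\tau_1}{\omega+\mathcal I_{1,1}},\qquad \tau_1=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma}. \tag{2}$$
All our theorems concern the function (1). Its derivation relies on a Gaussian linearization of the features, which we do not revisit. We write $E^*(n,p):=\inf_{\gamma>0}E$ for the optimally regularized error and $R:=E+\sigma_\varepsilon^2$ for the error on a noisy test label.

### 2.2 ASSUMPTIONS

**Assumption 1.** *$\mu$ is a probability measure on $[0,\infty)^2$ with $0<s<\infty$ and $\mathbb E_\mu[q\lambda]=1$.*

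**Assumption 2.** *The activation has a linear and a nonlinear part: $0<\zeta<\eta<\infty$.*

The spectrum may be unbounded and may contain zero. When comparing covariances we keep $s$ fixed, and with it the constants
$$r:=\frac{\eta}{\eta-\zeta}=1+\frac s\omega,\qquad \Lambda(r):=\frac{1+\sqrt r}2 .$$

### 2.3 A FAMILY OF SPIKED DISTRIBUTIONS

The deepest cliffs occur when the target occupies a few strong directions. Given $\mu_{\rm data}$ and large $T$, define
$$\mu^T:=(1-T^{-2})\,{\rm Law}(c_T\lambda,0)+T^{-2}\delta_{(T,T)},\qquad\lambda\sim\mu_{\rm data}, \tag{3}$$
where $c_T\to1$ keeps the mean eigenvalue equal to $s$. The spike carries a vanishing share of the input variance. If $\mu_{\rm data}=\delta_s$, then $\mu^T$ is an aligned LJSD with two atoms.

### 2.4 DEFINITION OF THE REFERENCE CURVES AND OF TOTAL ASCENT

Combine the data and the activation into the measure $\nu:=\omega\delta_0+\lambda\,\mu_{\rm data}(d\lambda)$. For $\kappa>0$ set
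$$w=w_\kappa(\lambda):=\frac\kappa{\lambda+\kappa},\quad Z:=\int w\,d\nu,\quad U:=\int w^2d\nu,\quad z:=\frac Z\kappa,\quad u:=\frac U\kappa,\quad P:=\frac ZU .$$
The function $z(\kappa)$ decreases strictly from $\infty$ to $0$. Let $\kappa_t$ solve $z(\kappa_t)=t$.

**Definition 2.1.** *The peak curve is $\mathcal P(t):=P(\kappa_t)$. The approximation curve is $\mathcal A(t):=\mathbb E_\mu[q\lambda\,w_{\kappa_t}]$, and its slope is $\alpha(t):=-d\log\mathcal A/d\log t$.*

Counting peaks does not distinguish a large peak from an invisible one, so we measure their combined size.

**Definition 2.2.** *The total ascent of a positive function $f$ on an interval $I$ is*
$${\rm Asc}(f;I):=\sup\prod_{i=1}^d\frac{f(b_i)}{f(a_i)},$$
*where the supremum is over all $d$ and all $a_1\le b_1\le\dots\le a_d\le b_d$ in $I$. We omit $I$ when it is $(0,\infty)$.*

For continuously differentiable $f$, this equals $\exp\int_I(f'/f)_+$, the product of the ratios of each peak to the preceding valley. It is lower semicontinuous under pointwise convergence.

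## 3 MAIN RESULTS

### 3.1 THE TEST ERROR IN TERMS OF THE EFFECTIVE RIDGE

We use $\kappa=\phi/x$ in place of $\gamma$. The resulting form of (1) is known (Simon et al., 2024), and is verified in Appendix B.1.

**Lemma 3.1.** *The ridges $\gamma>0$ correspond bijectively to the $\kappa$ with $z<\min(n,p)$, through $\gamma=\rho\kappa(n-z)(1-z/p)$. With $\ell:=u/(p-z+u)$ and $h:=1-\ell$,*
$$E=\frac{nS+\sigma_\varepsilon^2D}{n-D},\qquad S:=\mathbb E_\mu[q\lambda\,e],\quad e:=\ell w+hw^2,\quad D:=z-hu. \tag{4}$$
*Moreover, $E^*(n,p)\to\mathcal A(p)$ as $n\to\infty$.*

Thus $\mathcal A(p)$ is the error with unlimited data. In the ridgeless limit with $p>n$, we have $z=n$ and
$$\frac n{n-D}=\mathcal P(n)+\frac n{p-n}. \tag{5}$$
Hence $\sigma_\varepsilon^2\mathcal P(n)$ is the contribution of label noise to $R$ for an infinitely wide interpolator. In the language of Zhou et al. (2024), $\mathcal P$ is the overfitting coefficient.

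### 3.2 FINITE DATA NEVER INCREASE THE MAXIMAL STEEPNESS

With finite noisy data, width affects both approximation and estimation, and the best ridge changes along the curve. Nevertheless, the maximal steepness is set by approximation alone.

**Theorem 3.1.** *For every LJSD, all $n,p>0$, all $\sigma_\varepsilon^2\ge0$ and all $a\ge1$,*
$$E^*(n,p/a)\le a^{\bar\alpha}\,E^*(n,p),\qquad\bar\alpha:=\sup_{t\le\min(n,p)}\alpha(t).$$
*For each LJSD and noise level, the smallest exponent valid for all $n,p,a$ is $\sup_t\alpha(t)$.*

### 3.3 THE ACTIVATION LIMITS THE DEPTH OF CLIFFS

Next we bound the full drop between two widths, uniformly over targets. Define
$$\mathcal M(a):=\sup_{t>0}\exp\int_{t/a}^t\mathcal P(n)\frac{dn}n,\qquad M_r(a):=\frac14\Big(\sqrt r(\sqrt a-1)+\sqrt{r(\sqrt a-1)^2+4\sqrt a}\Big)^2 .$$
The first quantity is read off the sample-wise peak curve. The second depends only on the activation.

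**Theorem 3.2.** *Let $a\ge1$.*

*(i) For every LJSD, sample size, width and noise level, $E^*(n,p/a)\le\mathcal M(a)\,E^*(n,p)$.*

*(ii) For every covariance, $\mathcal M(a)\le M_r(a)\le\min\{a^{\Lambda(r)},\,ra\}$. Isotropic data have $\mathcal M(a)=M_r(a)$.*

*(iii) For the spiked LJSDs (3) built on any $\mu_{\rm data}$,*
$$\sup_p\lim_{T\to\infty}\lim_{n\to\infty}\frac{E^*(n,p/a)}{E^*(n,p)}=\mathcal M(a).$$

*Consequently, at every noise level,*
$$\sup_{\mu,\,n,\,p}\ \frac{E^*(n,p/a)}{E^*(n,p)}=M_r(a),$$
*and the supremum is approached by aligned LJSDs with two atoms.*

Parts (i) and (iii) tie the two phenomena together. Up to adding a negligible spike, a covariance admits deep parameter-wise cliffs exactly when its sample-wise peaks have large area. The proof of (i) is constructive: from any ridge for the wide model it builds one for the narrow model, without using the target or the noise level.

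Since $\log M_r(a)/\log a\to\Lambda(r)$ as $a\downarrow1$, the largest possible slope on logarithmic axes is exactly $\Lambda(r)$. It grows like $\frac12\sqrt{s/\omega}$ as $\omega\to0$. For example, a tenfold drop in error over a 10% increase in width requires $r>3000$.

**Remark 3.1.** *The proofs of Theorems 3.1 and 3.2(i) use only that $\nu$ is finite and $z(0+)=\infty$. With $\nu=\sum_i\lambda_i\delta_{\lambda_i}$, they apply to the risk formula of Simon et al. (2024) for any trace-class kernel of infinite rank. For eigenvalues $i^{-\xi}$, the limiting overfitting coefficient (Mallinar et al., 2022) and the best width-limited decay exponent (Defilippis et al., 2024) both equal $\xi$. Theorem 3.2 extends that agreement to arbitrary spectra.*

### 3.4 ISOTROPIC DATA HAVE THE LARGEST TOTAL ASCENT

We now fix $p$ and $\gamma$ and regard $R$ as a function of $n$. Each new scale can add a peak, so one might expect many scales to produce the most ascent. The maximum is instead attained by a single scale.

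**Theorem 3.3.** *For every LJSD the following hold.*

*(i) ${\rm Asc}(\mathcal P)\le\Lambda(r)$, with equality if and only if the restriction of $\mu_{\rm data}$ to $(0,\infty)$ is a single atom.*

*(ii) For all $p,\gamma>0$, $\sigma_\varepsilon^2\ge0$ and $0<\theta<1$,*
$${\rm Asc}\big(R;(0,\theta p]\big)\le\frac{{\rm Asc}(\mathcal P)}{1-\theta}.$$

*(iii) Over the whole curve, including the interpolation peak, ${\rm Asc}(R)\le\Lambda(1+\eta/\gamma)$.*

*For each fixed LJSD, the bound in (ii) is the supremum over $p,\gamma,\sigma_\varepsilon^2$, and the bound in (iii) is the supremum over $p,\sigma_\varepsilon^2$.*

In (ii), the factor $1/(1-\theta)$ accounts for the climb toward the interpolation threshold. All other non-monotonicity fits within $\Lambda(r)$, whatever the number of scales and the alignment. By lower semicontinuity, (ii) also holds in the ridgeless limit, and the infinitely wide curve has total ascent at most $\Lambda(r)$.

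Say that $\mathcal P$ has *$d$ peaks of prominence $C>1$* if there are $t_0<\dots<t_{2d}$ with $\mathcal P(t_{2i-1})\ge C\max\{\mathcal P(t_{2i-2}),\mathcal P(t_{2i})\}$ for $1\le i\le d$.

**Proposition 3.1.** *If $\mathcal P$ has $d$ peaks of prominence $C$, then $r\ge(2C-1)^{2d}$. Conversely, if $r>(2C-1)^{2d}$, some covariance with $d$ distinct nonzero eigenvalues produces such peaks.*

Thus no ReLU peak curve has two peaks of prominence $1.2$. The table gives rounded constants for $s=1$.

| Activation | $r$ | Largest slope and total ascent, $\Lambda(r)$ | Largest gain from doubling the width, $M_r(2)$ |
|---|---|---|---|
| sign | $\pi/(\pi-2)\approx2.75$ | 1.33 | 2.50 |
| ReLU | $(2\pi-2)/(\pi-2)\approx3.75$ | 1.47 | 2.74 |
| erf | 11.6 | 2.20 | 4.35 |
| tanh | 14.4 | 2.40 | 4.89 |

## 4 CONCLUSIONS

We found the exact worst case for cliffs and for total ascent in the limiting error of anisotropic random feature regression. The covariance decides where these features appear, while the activation limits their size. For standard activations the limits are small. The bounds concern linear targets under proportional asymptotics. Whether comparable bounds hold in low effective dimension, for other losses, or with learned features remains open.

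# Supplementary Material

## A USEFUL INEQUALITIES

Here and in the proof of Theorem 3.3(i), $\nu$ may be any measure on $[0,\infty)$ with finite masses $\omega>0$ at zero and $s>0$ elsewhere, and $r=1+s/\omega$. A dot denotes $d/d\log\kappa$.

We use the Harris inequality: two nonincreasing functions of a real random variable have nonnegative covariance. The covariance is positive if both are strictly decreasing and the variable is not constant.

### A.1 BASIC PROPERTIES

From $\dot w=w(1-w)$ we get
$$\dot Z=Z-U,\qquad\dot U=2\int w^2(1-w)\,d\nu,\qquad\dot z=-u,\qquad\frac{d\log\kappa_t}{d\log t}=-\mathcal P(t). \tag{S1}$$
Both $Z$ and $U$ increase from $\omega$ to $r\omega$. Hence $P>1$ on $(0,\infty)$, with limits $P(0)=P(\infty)=1$.

If $\nu$ has a single atom in $(0,\infty)$, then $P=(1+(r-1)w)/(1+(r-1)w^2)$, with $w$ evaluated at that atom. Since $\Lambda(\Lambda-1)=(r-1)/4$, the quadratic $\Lambda(1+(r-1)w^2)-(1+(r-1)w)$ has a double root at $w=1/(2\Lambda)$. Therefore
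$$\max_{0<w<1}\frac{1+(r-1)w}{1+(r-1)w^2}=\Lambda(r). \tag{S2}$$

**Lemma A.1.** *Let $y:=\dot Z/Z=1-1/P$ and $b:=\dot U/U$. Then $0\le b\le2y$. For $c\ge1$,*
$$\frac{U(c\kappa)}{U(\kappa)}\le\frac{Z(c\kappa)}{Z(\kappa/c)}.$$

*Proof.* The inequality $b\le2y$ is the Cauchy–Schwarz inequality $(\int w^2d\nu)^2\le\int w\,d\nu\int w^3d\nu$.

For the second claim let $w_\pm=w_{c^{\pm1}\kappa}$. We have $w_+w_-\le w^2$, because
$$(\lambda+\kappa)^2\le(\lambda+c\kappa)(\lambda+\kappa/c). \tag{S3}$$
Both $w_+$ and $w_-/w_+$ are nonincreasing in $\lambda$. The Harris inequality for the probability measure $w_+d\nu/Z(c\kappa)$ gives
$$U(c\kappa)Z(\kappa/c)\le Z(c\kappa)\int w_+w_-\,d\nu\le Z(c\kappa)U(\kappa).\qquad\square$$

### A.2 THE COST OF A PEAK

The next lemma shows that each side of a peak uses up part of the total growth $r$ of $Z$.

**Lemma A.2.** *Let $\kappa_*\in(0,\infty)$ be a critical point of $P$, and let $\kappa\in[0,\infty]$ differ from $\kappa_*$. Let $\varrho>1$ be the ratio of the larger of $Z(\kappa),Z(\kappa_*)$ to the smaller. Then*
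$$\frac{P(\kappa_*)}{P(\kappa)}\le\frac{1+\varrho}2 .$$
*If $\kappa<\kappa_*$, equality forces $\nu|_{(0,\infty)}$ to be a single atom.*

*Proof.* First let $\kappa<\kappa_*$. Stars denote values at $\kappa_*$, and $w_0:=\mathbf 1_{\{\lambda=0\}}$. The functions $w_*-w$ and $w_*(1-w_*)$ vanish at $\lambda=0$. For $\lambda>0$ their ratio
$$\frac{w_*-w}{w_*(1-w_*)}=\Big(1-\frac\kappa{\kappa_*}\Big)\frac{\lambda+\kappa_*}{\lambda+\kappa}$$
is strictly decreasing, as is $w_*$. Dropping a nonnegative term, and then applying the Harris inequality to the normalized measure $w_*(1-w_*)d\nu$, gives
$$\frac{U_*-U}{Z_*-Z}\ge\frac{\int(w_*-w)w_*\,d\nu}{\int(w_*-w)\,d\nu}\ge\frac{\int w_*^2(1-w_*)\,d\nu}{\int w_*(1-w_*)\,d\nu}=\frac{\dot U_*}{2\dot Z_*}=\frac{U_*}{2Z_*}.$$
The last step uses $\dot P(\kappa_*)=0$. Rearranging gives $U/U_*\le(Z+Z_*)/(2Z_*)$. Multiplying by $Z_*/Z$ proves the bound. The Harris step is strict unless $\nu|_{(0,\infty)}$ is a single atom.

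For $\kappa>\kappa_*$ we reflect. A Stieltjes function has the form $c_0/\kappa+c_1+\int(t+\kappa)^{-1}\pi(dt)$, with $c_0,c_1\ge0$ and $\pi$ a positive measure on $(0,\infty)$. The reciprocal of a nonzero Stieltjes function is $\kappa$ times a Stieltjes function (Schilling et al., 2012, Theorems 6.2 and 7.3).

Now $Z(1/\kappa)=\int(1+\lambda\kappa)^{-1}d\nu$ is Stieltjes, and $\tilde Z(\kappa):=1/Z(1/\kappa)$ increases from $1/(r\omega)$ to $1/\omega$. Being bounded, $\tilde Z$ has no linear term. Hence $\tilde Z=\int w\,d\tilde\nu$ for a finite measure $\tilde\nu$ with positive mass at zero and elsewhere. Since $P=1/(1-\dot Z/Z)$, we have $\tilde P(\kappa)=P(1/\kappa)$. Apply the first case to $\tilde\nu$ at $1/\kappa<1/\kappa_*$. $\square$

## B PROOFS OF THE CLIFF BOUNDS

### B.1 LEMMA 3.1

With $\kappa=\phi/x$ we have $\omega+\mathcal I_{1,1}=Z$ and $\mathcal I^\beta_{1,1}=A:=\mathbb E_\mu[q\lambda w]$. The first equation of (2) says $\gamma\tau_1=1-z/n$. The second says
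$$\gamma\tau_1\,(\psi\gamma\tau_1-\psi+\phi)=x\phi\gamma/\rho,$$
with both factors on the left positive. The second factor equals $\phi(1-z/p)$. Thus $z<\min(n,p)$ and, with $k:=\kappa(1-z/p)$,
$$\gamma=\rho k(n-z),\qquad\tau_1=\frac1{\rho nk},\qquad\frac{\dot k}k=\frac1h,\qquad\dot\gamma=\frac{\rho k(n-D)}h. \tag{S4}$$
On this range of $\kappa$, the ridge increases from $0$ to $\infty$. Substitution into (1) gives
$$R=\frac{n(\sigma_\varepsilon^2+A-h\dot A)}{n-D}.$$
Since $w-hw(1-w)=e$, this is (4).

Call $\kappa$ *admissible* for $(n,p)$ if $z<n$ and $z\le p$. The case $z=p$ is the ridgeless limit, where $\ell=1$, $S=\mathcal A(p)$ and $D=p$. By continuity, $E^*$ is the infimum of (4) over admissible $\kappa$.

We record how $e$ and $D$ vary. Let $\log\kappa$ increase at rate $\delta$ and $\log p$ decrease at rate $v$, and denote rates by primes. Put
$$Q:=\frac p{p-z+u}=h+\ell P=P(1-hy).$$
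From $z'=-u\delta$ and $u'=u(b-1)\delta$ we obtain $\ell'/\ell=vQ+(hb-1)\delta$. It follows that
$$e'=w(1-w)\big[v\ell Q+\delta h(2w+\ell b)\big],\qquad D'=u\big[v\ell Q-\delta(2\ell+h^2b)\big]. \tag{S5}$$
Taking $v=0$ shows that $S$ is nondecreasing in $\kappa$ at fixed $p$. Hence $E\ge S\ge\mathcal A(p)$. For $n>p$, the ridgeless error is $(n\mathcal A(p)+\sigma_\varepsilon^2p)/(n-p)$, which tends to $\mathcal A(p)$ as $n\to\infty$. $\square$

### B.2 THEOREM 3.1

Start from any admissible $\kappa$ and shrink the width along $pe^{-\tau}$, $0\le\tau\le\log a$. While $z$ is below the current width, let $\log\kappa$ grow at rate $\delta=Q/2$. This equation is smooth, and its solution cannot blow up because $Q\le P$ is bounded for $\kappa$ above its initial value. If $z$ reaches the current width, follow the ridgeless solution from then on. Along the whole path $z$ decreases, so $\kappa$ stays admissible and $\alpha(z)\le\bar\alpha$.

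In the first phase, (S5) with $v=1$ gives $D'=-uQh^2b/2\le0$. Using $e=w(\ell+hw)$ and $b\le2y$,
$$e'=Qw(1-w)\Big[\ell+hw+\frac{h\ell b}2\Big]\le P(1-hy)(1+hy)(1-w)e\le P(1-w)e.$$
The factor $e/w=\ell+hw$ is nonincreasing in $\lambda$, while $1-w$ is increasing. The Harris inequality for the normalized measure $q\lambda w\,d\mu$, followed by (S1), yields
$$\frac{S'}S\le P\,\frac{\mathbb E_\mu[q\lambda e(1-w)]}{\mathbb E_\mu[q\lambda e]}\le P\,\frac{\mathbb E_\mu[q\lambda w(1-w)]}{\mathbb E_\mu[q\lambda w]}=\alpha(z).$$
In the second phase $z=D=pe^{-\tau}$ and $S=\mathcal A(z)$. So again $D'\le0$ and $S'/S=\alpha(z)$.

At the end of the path, $D$ has not increased and $S$ has grown by at most $a^{\bar\alpha}$. By (4), $E$ has grown by at most $a^{\bar\alpha}$. Taking the infimum over the initial $\kappa$ proves the bound. Letting $n\to\infty$ and then $a\downarrow1$ shows that any valid exponent is at least $\alpha(p)$, for every $p$. $\square$

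### B.3 THEOREM 3.2

By (S1), $\mathcal M(a)=\sup_t\kappa_{t/a}/\kappa_t$.

**Part (i).** Write $M=\mathcal M(a)$ and $c=\sqrt M\ge1$. We may assume $M<\infty$. By the definition of $M$,
$$z(M\xi)\le z(\xi)/a\quad\text{for all }\xi>0. \tag{S6}$$
Let $\kappa$ be admissible for $(n,p)$, and put $j:=\kappa\ell\in(0,\kappa]$. In terms of $(\kappa,j)$,
$$e=\frac{\kappa^2+j\lambda}{(\lambda+\kappa)^2},\qquad D=\int\frac{\lambda+j}{(\lambda+\kappa)^2}\,d\nu,\qquad p=L(\kappa,j):=z(\kappa)+U(\kappa)\Big(\frac1j-\frac1\kappa\Big).$$
As a function of $1/\kappa$, $z$ is concave with derivative $U$. Hence $L(\kappa,j)\ge z(j)$. For the narrow model take
$$\hat j:=Mj,\qquad\hat\kappa:=\max\{c\kappa,\hat j\}.$$

*Step 1: $L(\hat\kappa,\hat j)\le p/a$.* If $j\ge\kappa/c$, then $\hat\kappa=\hat j$, and
$$L(\hat\kappa,\hat j)=z(Mj)\le z(j)/a\le L(\kappa,j)/a.$$
If $j<\kappa/c$, then $\hat\kappa=c\kappa$. The function $\xi\mapsto L(\kappa,\xi)-aL(c\kappa,M\xi)$ is affine in $1/\xi$, and it is nonnegative at $\xi=\kappa/c$ by the preceding calculation. Its slope is $U(\kappa)-aU(c\kappa)/M$. This slope is nonnegative, since Lemma A.1 and (S6) give
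$$\frac{U(c\kappa)}{U(\kappa)}\le\frac{Z(c\kappa)}{Z(\kappa/c)}=M\,\frac{z(c\kappa)}{z(\kappa/c)}\le\frac Ma.$$
So the function is nonnegative at $\xi=j$, as claimed.

It follows that $z(\hat\kappa)\le L(\hat\kappa,\hat j)\le p/a$. Also $z(\hat\kappa)\le z(\kappa)<n$, so $\hat\kappa$ is admissible for $(n,p/a)$. The second coordinate $j^\circ$ of that model solves $L(\hat\kappa,j^\circ)=p/a$, so $j^\circ\le\hat j$. Since $e$ and $D$ are nondecreasing in their second coordinate, it suffices to bound them at $(\hat\kappa,\hat j)$.

*Step 2: $e(\hat\kappa,\hat j)\le Me(\kappa,j)$.* If $\hat\kappa=c\kappa$, the numerator of $e$ is multiplied by $M$ and the denominator does not decrease. If $\hat\kappa=\hat j$, then
$$e(\hat\kappa,\hat j)=\frac{Mj}{\lambda+Mj}\le\frac{Mj}{\lambda+j}\le Me(\kappa,j),$$
because $(\kappa^2+j\lambda)(\lambda+j)-j(\lambda+\kappa)^2=\lambda(\kappa-j)^2\ge0$.

*Step 3: $D(\hat\kappa,\hat j)\le D(\kappa,j)$.* Put $f=\hat\kappa/\kappa\ge c$. Using in turn $j\ge\hat j/f^2$, $\hat j\le f\kappa$ and (S3),
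$$\frac{\lambda+\hat j}{\lambda+j}\le\frac{\lambda+\hat j}{\lambda+\hat j/f^2}\le\frac{\lambda+f\kappa}{\lambda+\kappa/f}\le\frac{(\lambda+\hat\kappa)^2}{(\lambda+\kappa)^2}.$$
This compares the integrands pointwise.

By (4), the narrow model has error at most $ME$. Take the infimum over $\kappa$.

**Part (ii).** Fix $t$, and now write $\kappa=\kappa_t$ and $c^2=\kappa_{t/a}/\kappa_t$. Then $c^2/a=Z(c^2\kappa)/Z(\kappa)$. With the probability measure $\bar\nu=\lambda\mu_{\rm data}/s$ on $(0,\infty)$,
$$Z(\kappa)=\omega\int\frac{\lambda+r\kappa}{\lambda+\kappa}\,d\bar\nu.$$
Let $Y:=\lambda/\kappa+rc^2\kappa/\lambda\ge2c\sqrt r$. The ratio of the integrands at $c^2\kappa$ and $\kappa$ is
$$\frac{Y+1+rc^2}{Y+c^2+r}\le\Big(\frac{1+c\sqrt r}{c+\sqrt r}\Big)^2, \tag{S7}$$
since the left side is nonincreasing in $Y$. Therefore $c(c+\sqrt r)\le\sqrt a\,(1+c\sqrt r)$, that is,
$$c^2-\sqrt r(\sqrt a-1)c-\sqrt a\le0.$$
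The positive root of this quadratic is $c_*=\sqrt{M_r(a)}$, so $\mathcal M(a)\le M_r(a)$.

If $\mu_{\rm data}=\delta_s$, then (S7) is an equality for $c=c_*$ and $\kappa=s/(c_*\sqrt r)$. There $z(c_*^2\kappa)=z(\kappa)/a$, which gives $\mathcal M(a)=M_r(a)$. For this covariance $\mathcal P\le\Lambda(r)$ by (S2), so $M_r(a)\le a^{\Lambda(r)}$. Finally, the right side of (S7) is at most $r$, so $M_r(a)\le ra$.

**Part (iii).** By dominated convergence, the function $z$ of $\mu^T$ converges pointwise to that of $\mu_{\rm data}$. Strict monotonicity gives $\kappa_t^T\to\kappa_t$ for each $t$. The approximation curve of $\mu^T$ is $\kappa_t^T/(T+\kappa_t^T)$. By Lemma 3.1, the iterated limit equals $\kappa_{p/a}/\kappa_p$, whose supremum is $\mathcal M(a)$. Taking $\mu_{\rm data}=\delta_s$ proves the final assertion. $\square$

## C PROOFS OF THE ASCENT BOUNDS

### C.1 THEOREM 3.3(i)

Consider the at most countably many component intervals of $\{\dot P>0\}$ and of $\{\dot P<0\}$. Since $P>1=P(0)=P(\infty)$, the endpoint of each interval at which $P$ is larger lies in $(0,\infty)$. That endpoint is therefore a critical point. By Lemma A.2, $P$ changes over the interval by a factor at most $(1+\varrho)/2$, where $\varrho$ is the growth factor of $Z$ over the interval.

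Let $\Pi_+$ be the product of the factors by which $P$ rises, and $\Pi_-$ the product of the factors by which it falls. Let $r_+$ and $r_-$ be the corresponding products of the $\varrho$'s. For $\varrho_1,\varrho_2\ge1$,
$$\frac{1+\varrho_1}2\cdot\frac{1+\varrho_2}2\le\frac{1+\varrho_1\varrho_2}2 .$$
Hence $\Pi_\pm\le(1+r_\pm)/2$. The intervals are disjoint, so $r_+r_-\le r$. Since $P(0)=P(\infty)$, we have $\Pi_+=\Pi_-={\rm Asc}(\mathcal P)$. Thus
$${\rm Asc}(\mathcal P)\le\frac{1+\min(r_+,r_-)}2\le\Lambda(r).$$

Equality forces $r_+=r_-=\sqrt r$ and $\Pi_+=(1+r_+)/2$. Lemma A.2 is then an equality on every rising interval, so $\nu|_{(0,\infty)}$ is a single atom. The converse follows from (S2). $\square$

### C.2 THEOREM 3.3(ii)

At fixed $p$ and $\gamma$, (S4) gives $n=z+\gamma/(\rho k)$. As $n$ increases, $\kappa$ therefore decreases, $z$ increases, and $S$ does not increase. Put $G:=n/(n-D)$. Since $R=(\sigma_\varepsilon^2+S)G$,
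$${\rm Asc}(R;I)\le{\rm Asc}(G;I)\quad\text{for every interval }I. \tag{S8}$$
As $\sigma_\varepsilon^2\to\infty$ we have $R/\sigma_\varepsilon^2\to G$. By lower semicontinuity, (S8) is an equality in that limit.

Write
$$\frac1G=1-\chi+\frac\chi H,\qquad\chi:=\frac zn=\Big(1+\frac\gamma{\rho Z(1-z/p)}\Big)^{-1},\qquad H:=\frac z{hu}=P-1+\frac p{p-z}. \tag{S9}$$
Here $\chi\in(0,1)$ decreases with $n$. Since $H\ge1$, $G$ is nondecreasing in $\chi$, and $0\le\partial\log G/\partial\log H\le1$. Moreover, $H\ge P$ and $H\ge p/(p-z)$. Consequently
$$\Big(\frac{d\log G}{dn}\Big)_+\le\Big(\frac{d\log H}{dn}\Big)_+\le\Big(\frac{d\log\mathcal P(z)}{dn}\Big)_++\frac d{dn}\log\frac p{p-z}.$$
Integrating over $(0,\theta p]$, where $0<z<\theta p$, proves the bound.

For sharpness, let $\gamma\to0$, so that $G$ converges to (5). In Definition 2.2, take pairs that nearly attain ${\rm Asc}(\mathcal P)$ and append the pair $(\sqrt p,\theta p)$. As $p\to\infty$, the original ratios converge to those of $\mathcal P$. The last ratio converges to $1/(1-\theta)$, because $\mathcal P(\infty)=1$. $\square$

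### C.3 THEOREM 3.3(iii)

We show that $G$ is itself a peak curve. By the Marchenko–Pastur theorem (Silverstein & Bai, 1995), there is a probability measure $\pi_0$ on $[0,\infty)$ such that $g(t):=\int(\xi+t)^{-1}\pi_0(d\xi)$ satisfies
$$t=\frac1{g(t)}-\frac1p\,\mathbb E_\mu\frac\lambda{1+\lambda g(t)}\qquad(t>0).$$
It is the limiting spectral distribution of $W\Sigma W^\top/n_1$.

For $k>0$, take $t=k+\omega/p$. Then $\kappa=1/g(t)$ solves $k=\kappa(1-z(\kappa)/p)$. This solution is unique, because the right side is strictly increasing wherever it is positive. Let $\pi$ be $\pi_0$ shifted to the right by $\omega/p$. Then
$$z=p\Big(1-\frac k\kappa\Big)=p\int\frac\xi{\xi+k}\,\pi(d\xi),$$
and hence
$$n=\int\frac{\nu_1(d\xi)}{\xi+k},\qquad\nu_1:=\frac\gamma\rho\,\delta_0+p\,\xi\,\pi(d\xi).$$
The mass of $\nu_1$ away from zero is $\lim_{k\to\infty}kz=\omega+s=\eta/\rho$. By (S4), $-dn/d\log k=hu+n-z=n-D$, so $G=-d\log k/d\log n$. By (S1), $G$ is therefore the peak curve of $\nu_1$, whose parameter $r$ is $1+\eta/\gamma$. Part (i) and (S8) give the bound.

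For sharpness, parameterize the curve by $z=p(1-v)$, with $v$ decreasing from $1$ to $0$, and let $p\to0$. At fixed $v$ we have $\kappa\to\infty$, $P\to1$ and $\rho Z\to\eta$. By (S9),
$$G\to\frac{\gamma+\eta v}{\gamma+\eta v^2}.$$
By (S2), this function rises from $1$ to $\Lambda(1+\eta/\gamma)$. Lower semicontinuity and the limit $\sigma_\varepsilon^2\to\infty$ complete the proof. $\square$

### C.4 PROPOSITION 3.1

Replace each $t_{2i-1}$ by a maximizer of $\mathcal P$ on $[t_{2i-2},t_{2i}]$. The maximizer is interior because $C>1$, so it is a critical point. By Lemma A.2, $Z$ changes by a factor at least $2C-1$ over each of the $2d$ intervals between consecutive points. Thus $r\ge(2C-1)^{2d}$.

Conversely, let $\varrho=r^{1/d}$, so that $\Lambda(\varrho)>C$. For large $T$, give $\mu_{\rm data}$ mass $\omega(\varrho^i-\varrho^{i-1})T^{-i}$ at $T^i$ for $1\le i\le d$, and put the remaining mass at zero. Its mean is $\omega(r-1)=s$. As $T\to\infty$, we have $P(T^{i+1/2})\to1$ for $0\le i\le d$. For $1\le i\le d$ and fixed $v\in(0,1)$,
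$$P\Big(\frac{T^iv}{1-v}\Big)\to\frac{1+(\varrho-1)v}{1+(\varrho-1)v^2}.$$
At $v=1/(2\Lambda(\varrho))$ this limit is $\Lambda(\varrho)>C$. For large $T$ there are therefore $d$ peaks of prominence $C$. $\square$
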